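\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Av}{\mathbf{Av}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}

\title{Approximate truthfulness in submodular auctions:\\ a constant ratio with demand queries and\\ a tight bound for approximately MIDR rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study approximately truthful-in-expectation (TIE) mechanisms and approximately maximal-in-distributional-range (MIDR) allocation rules for combinatorial auctions. For XOS bidders, and hence for submodular bidders, we give a $(1-\eps)$-TIE mechanism that runs in expected polynomial time with value and demand queries. Its approximation ratio is $O(1/\eps)$, for any number of bidders and items. With arbitrary polynomial communication, the ratio improves to $O(\log(1/\eps)/\log\log(1/\eps))$.

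Both allocation rules are $(1-\eps)$-MIDR. The second ratio is optimal among such rules, up to a constant factor, even for submodular bidders. The lower bound holds for small $\eps$, at least $\eps^{-100}$ items and sufficiently many bidders, and it allows $2^{m^{1/100}}$ bits of communication on $m$ items. In particular, the best ratio of an exact MIDR rule for submodular bidders with polynomial communication is $\Theta(\log m/\log\log m)$.
\end{abstract}

\section{Introduction}

This paper asks how much welfare a small relaxation of truthfulness can buy in a combinatorial auction. There are $m$ items and $n$ bidders. Bidder $i$ has a private monotone valuation $v_i$ on bundles of items, with $v_i(\emptyset)=0$. An allocation rule has \emph{ratio} $c\ge1$ if its expected welfare is always at least $1/c$ times the optimum. A valuation is \emph{submodular} if its marginal values are nonincreasing, and \emph{XOS} if it is a maximum of nonnegative additive functions. Every submodular valuation is XOS.

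Dughmi, Roughgarden and Yan \cite{DRY11} obtained the ratio $e/(e-1)$ for matroid rank sums by optimizing exactly over a fixed range of distributions. To run this mechanism with value queries, Dughmi, Roughgarden, Vondr\'ak and Yan \cite{DRVY11} used the following two notions. In both, $\eps=0$ is the exact version.

\begin{definition}
An allocation rule is \emph{$(1-\eps)$-MIDR} if there is a set $\cR$ of distributions over allocations with the following property. On every input, the output distribution lies in $\cR$, and its expected welfare is at least $1-\eps$ times that of any member of $\cR$.
\end{definition}

\begin{definition}
A mechanism is \emph{$(1-\eps)$-TIE} if, whatever the others report, a bidder's expected utility for reporting the truth is at least $1-\eps$ times his expected utility for any other report.
\end{definition}

They showed that a $(1-\eps)$-MIDR rule yields a $(1-\eps\cdot poly(m,n))$-TIE mechanism with nearly the same ratio. It is natural to hope that this leads to a constant ratio for all submodular bidders. With value queries it does not: for some constant $\eps>0$, every $(1-\eps)$-TIE mechanism with polynomially many value queries has ratio $m^{\Omega(1)}$ \cite{DV11}. A \emph{demand query} returns a most profitable bundle at given item prices. With demand queries, the best published ratios for truthful mechanisms still grow with $m$. They are $O((\log\log m)^2)$ for subadditive bidders \cite{AKS21} and $O(\log\log m)$ for XOS bidders \cite{RS26}.

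Our first result removes the dependence on $m$, in exchange for any fixed relative error in incentives.

\begin{theorem}\label{thm:upper}
For every rational $\eps\in(0,1/2]$ there are $(1-\eps)$-TIE mechanisms for XOS bidders with the following guarantees.
\begin{enumerate}
\item[(a)] Ratio $1/(\eps(1-\eps))$, in expected polynomial time with value and demand queries.
\item[(b)] Ratio $k/(1-\eps)$, where $k$ is the least integer with $k!\ge1/\eps$, with polynomial communication.
\end{enumerate}
Both have $(1-\eps)$-MIDR allocation rules and nonnegative payments, and are individually rational in expectation.
\end{theorem}

As usual, polynomial bounds include the bit lengths of the values and of $\eps$. The ratio in (b) is $(1+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ as $\eps\to0$. It uses demand queries to a smoothed version of each valuation, which we do not know how to simulate with ordinary demand queries.

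Our second result shows that no approximately MIDR rule improves on (b) by more than a constant factor, even for submodular bidders. We count the expected number of bits written on a common blackboard. Thus the result covers value, demand and lottery-value queries, and any other oracle with short answers.

\begin{theorem}\label{thm:lower}
Let $\eps>0$ be sufficiently small and let $m\ge\eps^{-100}$. There is $n_0=\exp(O((\log\log(1/\eps))^7))$ such that every $(1-\eps)$-MIDR rule for $n\ge n_0$ submodular bidders and $m$ items that communicates at most $2^{m^{1/100}}$ bits has ratio
$$\Omega\left(\frac{\log(1/\eps)}{\log\log(1/\eps)}\right).$$
\end{theorem}

Dobzinski, Fu and Kleinberg \cite{DFK10} gave an exact MIDR rule for subadditive bidders with polynomial communication and ratio $O(\log m/\log\log m)$.\footnote{They specify the range by the distribution of each bidder's bundle. This determines expected welfare, so their rule is MIDR in our sense, with $\cR$ the set of its output distributions.} They asked for a proof that MIDR rules cannot reach a constant ratio. Taking $\eps=m^{-1/100}$ shows that their rule is optimal, even on the smaller class of submodular valuations.

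\begin{corollary}
When the number of bidders is unrestricted, the best ratio of an MIDR rule for submodular bidders with polynomial communication is $\Theta(\log m/\log\log m)$. The same holds for $(1-m^{-a})$-MIDR rules, for each fixed $a>0$.
\end{corollary}

Hence no choice of relaxation, rounding scheme or oracle extends the constant ratio of \cite{DRY11} to all submodular bidders by an MIDR rule with polynomial communication. In view of \cite{AKS21,RS26}, the reduction of \cite{DRVY11} also has no converse: truthful mechanisms reach ratios that no such rule with polynomially small error can reach. Theorem~\ref{thm:lower} does not apply to all truthful mechanisms, and we do not settle whether an exactly truthful mechanism can have a constant ratio.

Our mechanism combines fractional VCG \cite{LS05}, the proxy valuations of \cite{DFK10}, contention resolution \cite{FV10}, and the equalization of success probabilities in \cite{APTT03}. The additional idea is to charge each bidder for the marginals that survive contention. This makes the error proportional to his own utility. The lower bounds of \cite{DN07,QW24} for VCG-based mechanisms concern deterministic ranges. Our lower bound borrows the reduction from set disjointness of \cite{Nis02}, the use of submodular functions with many peaks from \cite{DV13}, and amplification over nested blocks from \cite{DV11}.

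\section{An Approximately TIE Mechanism}

In this section, we prove Theorem~\ref{thm:upper}. Fix an integer $k\ge1$ and a supply $\beta\in(0,1]$ with $\beta^k/k!\le\eps$. A \emph{thinning} of a bundle keeps each item independently with probability $1/k$. Let $\bar v(S)$ be the expected value under $v$ of a thinning of $S$.

If $v$ is XOS, then so is $\bar v$, being an average of XOS functions. We use the following standard fact, which is proved by looking at an additive function that attains the maximum at $S$:
\begin{equation}\label{eq:xos}
\text{if $v$ is XOS and $S'\subseteq S$ contains each item of $S$ with probability $\alpha$, then $\E[v(S')]\ge\alpha v(S)$.}
\end{equation}

For a distribution $\mu$ over bundles, let $x(\mu)\in[0,1]^m$ be its vector of marginals. Consider the linear program
\begin{equation}\label{eq:lp}
LP=\max\Big\{\sum_i\E_{S\sim\mu_i}[\bar v_i(S)]:\ \sum_i x(\mu_i)\le\beta\one\Big\}.
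\end{equation}
Let $W_{-i}(y)$ be the optimum of the same program without bidder $i$ and with supply vector $y$. For $0\le x\le\beta\one$, define
$$P_i(x)=W_{-i}(\beta\one)-W_{-i}(\beta\one-x).$$
The function $P_i$ is nonnegative and convex, has $P_i(0)=0$, and does not depend on the report of $i$.

\paragraph{Ticket Mechanism.}
\begin{enumerate}
\item Find an optimal solution $(\mu_i)$ of \eqref{eq:lp}, and let $x_i=x(\mu_i)$. Independently, each bidder $i$ \emph{requests} a bundle $S_i\sim\mu_i$.
\item Let $q_{ij}$ be the probability that at least $k$ bidders other than $i$ request item $j$. If at most $k$ bidders request $j$, each such bidder $i$ gets a \emph{ticket} for $j$ with probability $(1-\eps)/(1-q_{ij})$. Otherwise no tickets for $j$ are issued.
\item Independently for each item, allocate it so that each of its ticket holders wins with probability $1/k$.
\item Charge bidder $i$ the amount $P_i((1-\eps)x_i)$.
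\end{enumerate}

A union bound gives $q_{ij}\le(\sum_{i'}x_{i'j})^k/k!\le\eps$, so Step 2 is well defined.

\subsection{The analysis}

Let $S_i'$ be the set of items for which $i$ holds tickets. Given $S_i$, each of its items lies in $S'_i$ with probability exactly $1-\eps$. Given $S_i'$, the bundle that $i$ receives is a thinning of $S_i'$. Hence a bidder with true valuation $v$ has expected value $\E[\bar v(S'_i)]$, whatever he reports.

\begin{lemma}
The mechanism is $(1-\eps)$-TIE and individually rational in expectation.
\end{lemma}

\begin{proof}
Fix the other reports and the true valuation $v$ of bidder $i$. Let
$$U=\max\big\{\E_{S\sim\mu}[\bar v(S)]-P_i(x(\mu)):\ x(\mu)\le\beta\one\big\}\ \ge\ 0.$$
Under any report, the distribution $\mu'$ of $S'_i$ has marginals $(1-\eps)x_i$. The bidder's expected utility is therefore exactly $\E_{S\sim\mu'}[\bar v(S)]-P_i(x(\mu'))$, which is at most $U$.

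If he reports the truth, then $\mu_i$ attains $U$, by optimality in \eqref{eq:lp}. By \eqref{eq:xos} and the convexity of $P_i$, his expected utility is
$$\E[\bar v(S_i')]-P_i((1-\eps)x_i)\ \ge\ (1-\eps)\big(\E[\bar v(S_i)]-P_i(x_i)\big)=(1-\eps)U.\qedhere$$
\end{proof}

\begin{lemma}
The allocation rule is $(1-\eps)$-MIDR and has ratio $k/(\beta(1-\eps))$.
\end{lemma}

\begin{proof}
Let $\cR$ be the set of all output distributions. For every input, the distributions of the ticket sets are feasible for \eqref{eq:lp}. So under given valuations, every member of $\cR$ has welfare at most $LP$. By \eqref{eq:xos}, the output on those valuations has welfare at least $(1-\eps)LP$. Letting each bidder request his bundle in an optimal allocation with probability $\beta$ shows that $LP\ge\beta\cdot OPT/k$, again by \eqref{eq:xos}.
\end{proof}

The ellipsoid method solves \eqref{eq:lp} and the programs $W_{-i}$ with polynomially many value and demand queries to the functions $\bar v_i$, and returns solutions of polynomial support \cite{BN09}. The numbers $q_{ij}$ are computed by dynamic programming. For (a), take $k=1$ and $\beta=\eps$, so that $\bar v_i=v_i$. For (b), take $\beta=1$ and let each bidder answer the queries to his own $\bar v_i$. Theorem~\ref{thm:upper} follows.

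\section{A Matching Lower Bound for Approximately MIDR Rules}

In this section, we prove Theorem~\ref{thm:lower}. The plan is as follows. Give each of $L$ bidders a long list of random \emph{target} sets, each holding a $1/L$ fraction of the items they compete for. We show that a rule with low communication can be forced to deliver only $O(1/L)$ of a target to the average bidder. This is not yet a contradiction, because a submodular bidder with many targets must also value sets that are far from every target.

To overcome this, we introduce other random sets, called \emph{peaks}. Holding a peak destroys the value of everything outside the target attached to it. The rule can then escape only by serving a bidder in outcomes where he holds no peak, so it must always be able to gain some value in such outcomes. Finally, we show that any such gain can be doubled, which cannot go on forever.

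\subsection{Preliminaries}

Let $L$ be the largest power of two with $L^{20L}\le1/\eps$. Then $L=\Theta(\log(1/\eps)/\log\log(1/\eps))$, and we may assume that $L$ is large. Put
$$\Lambda=\log_2L,\quad r=L^{16},\quad n=Lr^{3\Lambda^6},\quad J=2^{26},\quad D=3\Lambda(J+1)+1,$$
$$\gamma=\Lambda^{-3},\quad \zeta=n^{-4},\quad K=\lceil\exp(m^{1/100})\rceil.$$
Let $s$ be a multiple of $J$ in $[m^{0.9},2m^{0.9}]$. Note that $n=2^{O(\Lambda^7)}$ and $\zeta^{-2D}=2^{O(\Lambda^8)}\le L^L$, while $\sqrt\eps\le L^{-10L}$. We use exactly $n$ bidders; any others get the zero valuation. Assume, for a contradiction, that a rule as in the theorem has ratio at most $L/10$.

We may first relabel the items by a uniformly random permutation. The resulting rule is $(1-\eps)$-MIDR, with range consisting of all averages, over permutations, of one relabeled member of $\cR$ for each permutation. Passing to the closed convex hull changes no supremum. So we assume that $\cR$ is closed, convex and invariant under permutations of the items.

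We write $\Av[X]=\E[\frac1n\sum_iX_i]$, and usually omit the bidder's index. For any profile $v$ of set functions, submodular or not, let $h(v)$ be the maximum of $\Av[v(T)]$ over random allocations $T$ with distribution in $\cR$. For a random profile, let $H(v)=\E[h(v)]$. An allocation is \emph{optimal for $v$} if, given $v$, it is drawn from a maximizer.

A probability is \emph{negligible} if it is at most $\exp(-m^{1/4})$. We use Hoeffding's inequality for sampling without replacement \cite{Hoe63} in the following form. Let $S$ be a uniformly random subset of $B$ of size $\rho|B|$, where $|B|\ge s$, and let $g:B\to[-1,1]$ be independent of $S$. Then
\begin{equation}\label{eq:conc}
\Big|\sum_{e\in B}g(e)\big(\one_S(e)-\rho\big)\Big|\le\eps^{10}|B|
\end{equation}
except with probability $\exp(-\sqrt m)$. Each construction below contains at most $\exp(m^{0.06})$ random sets, and union bounds range over tuples of at most $2L$ of them. All resulting failure probabilities are therefore negligible.

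Let $q(x)=3x-x^2$. For a set $Z$ of items, write $q_Z(T)=q(|T\cap Z|/|Z|)\in[0,2]$. On the items of $Z$, its marginal values are at least $1/|Z|$, and its mixed second differences equal $-2/|Z|^2$.

The communication bound enters only through the next lemma. Fix a set of $(n+1)K$ \emph{columns}. A \emph{selection} gives each bidder $K$ columns. It is \emph{disjoint} if no column is shared. It is \emph{pinned} if one column is common to all bidders and no other column is shared.

\begin{lemma}\label{lem:hide}
Suppose that each $v_i$ takes values in $[0,2]$ and is determined by the columns of bidder $i$ and a common random object $\omega$. Suppose that, for each selection, all $v_i$ are submodular valuations except with negligible probability. If $H(v)\ge\alpha$ for every pinned selection, then $H(v)\ge\alpha-O(\eps)$ for some disjoint selection.
\end{lemma}

\begin{proof}
In promise set disjointness, $n$ players hold sets $X_i\subseteq[K]$. These are either pairwise disjoint, or share one element and are otherwise disjoint. Deciding which case holds with bounded error takes $\Omega(K/(n\log n))$ bits on a blackboard, even with public randomness \cite{CKS03}.

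Name the columns by $[K]\cup([K]\times[n])$, and give bidder $i$ the columns $X_i\cup\{(t,i):t\notin X_i\}$. The two cases become disjoint and pinned selections. The players draw $\omega$ publicly and announce whether their functions are submodular valuations. If so, they run the rule and announce their values to within $\eps$. Averaging $O(\eps^{-2})$ independent trials estimates $H(v)$ to within $O(\eps)$ with probability $0.99$. If the lemma failed, this would decide disjointness with $poly(m)\cdot2^{m^{1/100}}=o(K/(n\log n))$ expected bits. Truncating the protocol gives a contradiction.
\end{proof}

High precision is not needed here. A player can add $\eps q_{[m]}$ to his valuation and round its values down to multiples of $\eps/(10m^2)$. The result is still a submodular valuation, and $h$ changes by $O(\eps)$.

\subsection{The valuations}

Set aside disjoint \emph{private sets} $U_1,\dots,U_n$ of $s\lceil1/\eps\rceil$ items each, and disjoint \emph{pools} $M_1,\dots,M_D$ of $ns$ further items each. Bidder $i$ has the private value $u_i(T)=|T\cap U_i|/|U_i|$. The assumed ratio gives $h(u)\ge10/L$.

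Each pool is divided into $n$ \emph{cells} of $s$ items, one per bidder. The bidders are arranged in nested groups. A group of \emph{level} $d\in\{0,\dots,3\Lambda^6\}$ has $Lr^d$ members, and groups of level $0$ are called \emph{teams}. A bidder's level-$d$ \emph{block} in a pool is the union of the cells of his level-$d$ group. The \emph{mass} of a bundle $T$ in a set $B$ is $t_B(T)=|T\cap B|/s$. If all sets $B_i$ lie in one pool, then every allocation satisfies
\begin{equation}\label{eq:mass}
\frac1n\sum_it_{B_i}(T_i)\le1.
\end{equation}

A \emph{peak} of a block $B$ is a uniformly random subset of size $|B|/r$. Fix a nondecreasing $C^2$ function $\varphi_0$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\varphi=\varphi_0^{16\Lambda+2}$. For a list $\cP$ of peaks of $B$ and $L^{-6}/2\le\sigma\le\sigma'\le L^7$, define the \emph{gate}
$$A^{\cP}_{\sigma,\sigma'}=\big(1-\varphi(t_B/\sigma')\big)\prod_{P\in\cP}\big(1-\varphi(t_P/\sigma)\big).$$
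It takes values in $[0,1]$, equals $1$ on the empty bundle, and is nonincreasing in both the bundle and the list. The same formula defines it on fractional bundles $x\in[0,1]^B$.

\begin{lemma}\label{lem:gate}
\begin{enumerate}
\item[(a)] For a fixed bundle, appending independent peaks to a list changes no gate, except with negligible probability.
\item[(b)] Except with negligible probability, a list of independent peaks has the following property. For all its sublists and all $\sigma,\sigma'$, the first and second partial derivatives of the gate on $[0,1]^B$ have absolute values $O(\Lambda/(\sigma s))$ and $O(\Lambda^2/(\sigma s)^2)$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t_B>L^7$, all gates vanish. If $t_P<L^{-7}$, the factor of $P$ is locally constant and equals $1$. When $t_B\le L^7$, a new peak has $t_P\le L^7/r+n\eps^{10}<L^{-7}$ by \eqref{eq:conc}. This proves (a).

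For (b), repeated use of \eqref{eq:conc} shows that any $L$ peaks of the list have at most $(r^{-L}+2\eps^{10})|B|$ common items. Thus, among any $r$ peaks, the number of items that lie in at least $L$ of them is at most
$$\binom rL(r^{-L}+2\eps^{10})\,ns\le\frac{2ns}{L!}.$$
Suppose that a fractional bundle has $t_B\le L^7$, and has $t_P\ge L^{-7}$ for $r$ peaks. These $r$ masses sum to at least $L^9$. Items in fewer than $L$ of the peaks contribute at most $L^8$ to the sum, and the other items contribute at most $2rn/L!<1$. This is impossible. So wherever $t_B\le L^7$, at most $r$ factors of the gate are not locally constant.

Distinguishing whether $\varphi_0\ge1/2$ gives $\varphi_0^{16\Lambda}\le4\varphi+1/r$. Hence $|\varphi'|=O(\Lambda)(\varphi+1/r)$ and $|\varphi''|=O(\Lambda^2)(\varphi+1/r)$. At a given point, let $\Phi$ be the sum of the values of $\varphi$ in the nonconstant factors. A product that omits at most two factors is at most $e^{2-\Phi}$. By the product rule, the first derivatives are $O(\Lambda/(\sigma s))(\Phi+1)e^{2-\Phi}$, and the second derivatives are $O(\Lambda^2/(\sigma s)^2)(\Phi+1)^2e^{2-\Phi}$. Both expressions in $\Phi$ are bounded.
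\end{proof}

Call a list \emph{good} if it has the property in (b). With $\sigma$ ranging over the powers of two in $[L^{-6},L^6]$, define
$$F^{\cP}=\sum_\sigma\sqrt\sigma\,\Big(1-e^{-t_B/\sigma}+\gamma\big(1-A^{\cP}_{\sigma,4\sigma}\big)\Big),\qquad A^{\cP}=A^{\cP}_{L^{-6}/2,\,L^7}.$$
For the empty list, $F^\emptyset=f(t_B)$, where $f$ is a nondecreasing function that does not depend on $B$. Also $F^{\cP}\le7L^3$. Write $\psi(t)=\sqrt t-L^{-3}(1+t)$, which is negative outside $[L^{-6},L^6]$.

\begin{lemma}\label{lem:F}
If $\cP$ is good, then $F^{\cP}$ is a submodular valuation. For every list $\cP$:
\begin{enumerate}
\item[(a)] $\psi(t)/3\le f(t)\le14\sqrt t$ for all $t\ge0$, and $f(t)\ge t/L$ for $t\le L$.
\item[(b)] $F^{\cP}\ge f(t_P)+\frac\gamma2\psi(t_P)$ for every $P\in\cP$.
\item[(c)] $0\le F^{\cP}-f(t_B)\le5\gamma\sqrt{t_B}\cdot\one[A^{\cP}=0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
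Each summand is monotone and vanishes on $\emptyset$. Where $t_B\le4\sigma$, the expression in parentheses has mixed derivatives at most $(-e^{-4}+O(\gamma\Lambda^2))/(\sigma s)^2<0$. Where $t_B>4\sigma$, its gate is constant. This proves submodularity.

For (a), the summand of $f$ at $\sigma$ is at most $2\sqrt\sigma\min\{1,t/\sigma\}$, and summing two geometric series gives the upper bound. The lower bounds come from the summand with $\sigma\le t<2\sigma$ and the summand with $\sigma=L$, respectively.

For (b), replace the bundle by its intersection with $P$. Then $t_B=t_P$, and each summand is at least the corresponding summand of $f(t_P)$. If $\sigma\le t_P<2\sigma$, then $A^{\cP}_{\sigma,4\sigma}=0$ and $A^\emptyset_{\sigma,4\sigma}=1$. This adds $\gamma\sqrt\sigma\ge\frac\gamma2\sqrt{t_P}$.

For (c), the peaks affect the summand at $\sigma$ only if some $t_P$ exceeds $\sigma/2$. In that case $A^{\cP}=0$ and $\sigma<2t_B$. Finally, $\sum_{\sigma<2t}\sqrt\sigma\le5\sqrt t$.
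\end{proof}

A \emph{tower} of \emph{height} $j<D$ is a sequence $\ell=(\ell_1,\dots,\ell_j)$ of levels. Given a list length $N$, it defines a random profile as follows. If $\ell_a\ge1$, each bidder independently draws a list $\cP$ of $N$ peaks of his level-$\ell_a$ block in $M_a$, and sets $F_a=F^{\cP}$ and $A_a=A^{\cP}$. If $\ell_a=0$, the pool is skipped: $F_a=0$ and $A_a=1$. Let
$$\theta_a=\zeta^{2a-1},\qquad q_a=q_{M_1\cup\dots\cup M_a},\qquad A_{<a}=\prod_{b<a}A_b,\qquad A_\ell=\prod_{a\le j}A_a,$$
with $q_0=0$, and define
$$V_\ell=u+\sum_{a=1}^j\theta_a\big(A_{<a}F_a+\zeta q_a\big).$$
The terms after $\theta_aA_{<a}F_a$ sum to at most $3\zeta\theta_a$. Also $0\le V_\ell-u\le1/L$.

\begin{lemma}\label{lem:stack}
Suppose that all lists of peaks are good. Then $V_\ell$ is a submodular valuation, and so is $V_\ell+\theta_{j+1}\sum_\lambda A_\lambda G_\lambda$ under the following conditions. Each $A_\lambda$ is a product of gates $A^{\cP}$, at most one on each of $M_1,\dots,M_j$. Each $G_\lambda$ is a submodular valuation on $M_{j+1}$. Finally, $\sum_\lambda\max G_\lambda\le n$.
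\end{lemma}

\begin{proof}
We show that $q_j+\zeta\sum_\lambda A_\lambda G_\lambda$ is a submodular valuation. This suffices, since both functions are sums of $u$ and nonnegative multiples of functions of this form, for heights at most $j$.

On the items of the first $j$ pools, the second term has first differences $O(\zeta n\Lambda L^6/s)$ and second differences $O(\zeta n\Lambda^2L^{12}/s^2)$. Since $\zeta=n^{-4}$, these are dominated by the margins $1/(jns)$ and $2/(jns)^2$ of $q_j$. On $M_{j+1}$, monotonicity and submodularity are inherited from the $G_\lambda$. For one item of each kind, the second difference is nonpositive, because $A_\lambda$ is nonincreasing and $G_\lambda$ is nondecreasing.
\end{proof}

We test a tower by offering value on the next pool, discounted by the gates. For a tower of height $j$ and a level $d$, let
$$V_{\ell,d}=V_\ell+\theta_{j+1}A_\ell\,f(t_B),\qquad\text{where $B$ is the bidder's level-$d$ block in $M_{j+1}$.}$$

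We now fix $N$, temporarily writing $H_N$ to show the list length. By Lemma~\ref{lem:gate}(a), an allocation that is optimal for shorter lists keeps its value when the lists are extended. So $H_N(V_{\ell,0})$ is nondecreasing in $N$, up to a negligible error. There are at most $1/\eps$ towers, so $\sum_\ell H_N(V_{\ell,0})\le2/\eps$. Start at $N=K$ and multiply $N$ by $K^{\lceil2/\eps\rceil}$ a total of $\lceil\eps^{-3}\rceil$ times. In one of these steps the sum grows by at most $2\eps^2$. We fix $N$ to be its value at the start of that step. Then
\begin{equation}\label{eq:plateau}
H_{N'}(V_{\ell,0})\le H_N(V_{\ell,0})+\eps\qquad\text{for all towers $\ell$ and all $N\le N'\le NK^{2/\eps}$.}
\end{equation}
With this $N$, define the \emph{gain}
$$\Delta(\ell,d)=\frac{H(V_{\ell,d})-H(V_\ell)}{\theta_{j+1}}.$$
By \eqref{eq:mass} and Lemma~\ref{lem:F}(a), every gain is at most $14$.

\subsection{Every tower has a positive gain}

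\begin{lemma}\label{lem:start}
$\Delta(\ell,0)\ge L^{-2}$ for every tower $\ell$.
\end{lemma}

\begin{proof}
Let $j$ be the height of $\ell$, and let $\theta=\theta_{j+1}$. Let $Z$ be a bidder's level-$0$ block in $M_{j+1}$. It has $Ls$ items and is common to his team.

A \emph{label} for the bidder consists of $N$ independent peaks for each unskipped pool of the tower, and an independent \emph{target} $S$, which is a uniformly random $s$-subset of $Z$. For a list $\cF$ of labels, let $V^{\cF}$ and $A^{\cF}$ be the functions $V_\ell$ and $A_\ell$ built from all the peaks in $\cF$. Let $\cF(e)$ be the sublist of labels whose targets do not contain $e$. Define
$$p^{\cF}(T)=\frac1s\sum_{e\in T\cap Z}A^{\cF(e)}(T),\qquad v^{\cF}=V^{\cF}+\frac\theta L\,p^{\cF},\qquad y^{\cF}=\max_{S\text{ a target in }\cF}t_S.$$
For a list of independent labels, $v^{\cF}$ is a submodular valuation by Lemma~\ref{lem:stack}, except with negligible probability. By Lemma~\ref{lem:gate}(a), appending independent labels changes its value at a fixed bundle only with negligible probability.

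\medskip\noindent\emph{Step 1: an upper bound on $v^{\cF}$.}
Fix $T$ and write $A^{\cF}=A^\emptyset\prod_{\lambda\in\cF}a_\lambda$, where $a_\lambda$ collects the factors of the peaks in label $\lambda$. Mark each label independently with probability $1-a_\lambda$. Then $A^{\cF(e)}-A^{\cF}$ equals $A^\emptyset$ times the probability that some label is marked and all marked labels have $e$ in their targets. Summing over $e\in T\cap Z$ gives $p^{\cF}\le A^{\cF}t_Z+y^{\cF}$. Since $t_Z\le L$, Lemma~\ref{lem:F}(a) yields
\begin{equation}\label{eq:pointer}
v^{\cF}\le V^{\cF}+\theta A^{\cF}f(t_Z)+\frac\theta L\,y^{\cF}.
\end{equation}

\medskip\noindent\emph{Step 2: disjoint targets are valuable.}
Let $T$ be optimal for $V_\ell$. Then $\Av[u(T)]\ge h(u)-1/L\ge9/L$. We have $A^\emptyset=1$ unless the mass in some pool exceeds $L^7/2$. So \eqref{eq:mass} gives
$$\Av[A^\emptyset(T)\,u(T)]\ge9/L-2D/L^7\ge8/L.$$

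Give each bidder a single label whose peaks are those of $V_\ell$, and whose target is his cell $S_i$ in $M_{j+1}$. Then $p^{\cF}\ge A^\emptyset t_{S_i}$. For each $i$, exchange the items of $S_i$ with a uniformly random $s$-subset of $U_i$, and apply this permutation to $T$. The distribution remains in $\cR$. The permutation does not affect $A^\emptyset$, and it lowers $V_\ell$ by at most $\eps$. Given $T$, the expected new mass of bidder $i$ in $S_i$ is $u_i(T_i)$. So this profile has
\begin{equation}\label{eq:planted}
H(v^{\cF})\ge H(V_\ell)+8\theta/L^2-\eps.
\end{equation}
By symmetry of $\cR$, the same holds when the targets of each team form a uniformly random partition of $Z$ into equal parts.

Let $\eta=\sqrt\eps$. Let $W_a=H(v^{\cF}+\eta q_Z)$ when each bidder has $K^a$ labels and all labels are independent. Apply Lemma~\ref{lem:hide} to $v^{\cF}+\eta q_Z$, putting in each column an independent copy of the single-label profile with randomly partitioned targets. Each bidder uses his labels from his $K$ columns. For a pinned selection, an allocation that is optimal for the common column is independent of the other labels, so \eqref{eq:planted} holds up to a negligible error. For a disjoint selection, all labels used are independent. Hence $W_1\ge H(V_\ell)+8\theta/L^2-O(\eps)$.

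The numbers $W_a$ lie in $[0,2]$ and are nondecreasing up to a negligible error. So there is $1\le a\le\lceil1/\eps\rceil$ with
\begin{equation}\label{eq:W}
W_{a+1}\le W_a+2\eps\qquad\text{and}\qquad W_a\ge H(V_\ell)+8\theta/L^2-O(\eps).
\end{equation}

\medskip\noindent\emph{Step 3: a submodular test.}
Take new columns, each containing $K^a$ labels for each bidder, with all labels independent. Fix a team, and consider the targets of its members in all the columns. Put $\rho=1/L$ and $\tau=L^{-2L}$. For a set $Q$ of at most $L$ of these targets, and for $x\in[0,1]^Z$, define
$$\chi_Q=\prod_{S\in Q}(\one_S-\rho),\qquad\widehat x(Q)=\langle x,\chi_Q\rangle,\qquad\text{where }\langle g,g'\rangle=\frac1{|Z|}\sum_{e\in Z}g(e)g'(e).$$
If $Q\ne Q'$, apply \eqref{eq:conc} to a target that belongs to only one of them. Except with negligible probability, this gives
\begin{equation}\label{eq:orth}
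|\langle\chi_Q,\chi_{Q'}\rangle|\le\tau^2/2\qquad\text{for all }Q\ne Q'.
\end{equation}
Under \eqref{eq:orth}, each $x$ has at most $2/\tau^2$ sets $Q$ with $|\widehat x(Q)|\ge\tau$. Indeed, if there are $b$ such sets, then Cauchy--Schwarz applied to a signed sum of their $\chi_Q$ gives $b^2\tau^2\le b+b^2\tau^2/2$.

Call $Q$ a \emph{test} if $2\le|Q|\le L$ and its members come from pairwise different columns. Define
$$\Pi(x)=\sum_{\text{tests }Q}\big(|\widehat x(Q)|-\tau\big)_+^2,$$
or $\Pi=0$ if \eqref{eq:orth} fails. This function is $C^1$ and piecewise quadratic, and it has at most $2/\tau^2$ nonzero terms at each point. Its first derivatives are at most $4/(\tau^2|Z|)$ in absolute value, and its second derivatives are at most $4/(\tau^2|Z|^2)$. Hence $q_Z-\frac{\tau^2}4\Pi$ is a submodular valuation. Give each bidder the list $\cF$ of his labels from his $K$ columns, and the function
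$$w=v^{\cF}+\eta\Big(q_Z-\frac{\tau^2}4\Pi\Big).$$

For a pinned selection, take an allocation that is optimal for $v^{\cF}+\eta q_Z$ built from the common column alone. Every test contains a target from another column, which is independent of the allocation and of the other members of the test. By \eqref{eq:conc}, $\Pi$ vanishes on all allocated bundles, except with negligible probability. Thus $H(w)\ge W_a-O(\eps)$. By Lemma~\ref{lem:hide}, such a bound also holds for some disjoint selection.

Fix that selection, and let $T$ be optimal for $w$. Each bidder now has $K^{a+1}$ labels, all independent, so $\Av[(v^{\cF}+\eta q_Z)(T)]\le W_{a+1}$. Using \eqref{eq:W}, we obtain
\begin{equation}\label{eq:pass}
\Av[\Pi(T)]=O(\sqrt\eps/\tau^2)\qquad\text{and}\qquad\Av[v^{\cF}(T)]\ge H(V_\ell)+8\theta/L^2-O(\sqrt\eps).
\end{equation}

\medskip\noindent\emph{Step 4: an allocation that passes the tests misses the targets.}
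Choose a uniformly random team. By \eqref{eq:pass} and Markov's inequality, its members satisfy $\sum_i\Pi(T_i)\le\tau^2$, except with probability $O(L\sqrt\eps/\tau^4)=o(1/L)$. Assume this and \eqref{eq:orth}. Then $|\widehat T_i(Q)|\le2\tau$ for each member $i$ and each test $Q$.

Let $S_i$ be a target that attains $y^{\cF}(T_i)$, and let $X$ be the intersection of these $L$ targets. They come from different columns, since the selection is disjoint. Expanding $\prod_i\one_{S_i}$ and using \eqref{eq:orth} with $Q'=\emptyset$ gives $|X|/|Z|\le\rho^L+2^L\tau$. Also, with $Q$ ranging over subsets of the $L$ chosen targets,
$$\one_X\ \ge\ (\one_{S_i}-\rho)\prod_{i'\ne i}\one_{S_{i'}}\ =\ \sum_{Q\ni S_i}\rho^{L-|Q|}\chi_Q.$$
Every $Q$ in this sum other than $\{S_i\}$ is a test. Taking the inner product with $\one_{T_i}$, we get
$$|T_i\cap X|/|Z|\ge\rho^{L-1}\widehat T_i(\{S_i\})-2^L\tau.$$
The bundles $T_i$ are disjoint. Summing over the team therefore gives
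$$\sum_i\widehat T_i(\{S_i\})\le\rho+(L+1)2^L\tau L^{L-1}=(1+o(1))\rho.$$
Since $\widehat T_i(\{S_i\})=y^{\cF}(T_i)/L-\rho|T_i\cap Z|/|Z|$, the team's average of $y^{\cF}(T_i)$ is at most $(2+o(1))/L$. In the exceptional cases this average is at most $1$. Hence $\Av[y^{\cF}(T)]\le3/L$.

\medskip
Combining this with \eqref{eq:pointer} and \eqref{eq:pass}, for $N'=NK^{a+1}$ we have
$$H_{N'}(V_{\ell,0})\ge H(V_\ell)+5\theta/L^2-O(\sqrt\eps).$$
The lemma follows from \eqref{eq:plateau}, because $\sqrt\eps=o(\theta/L^2)$.
\end{proof}

\subsection{Doubling the gain}

We first show that a positive gain forces the rule to respond to peaks at some higher level. For a tower $\ell$ of height $j$ and a level $d\ge1$, let
$$V^+_{\ell,d}=V_\ell+\theta_{j+1}A_\ell F^{\cP},$$
where each bidder independently draws a list $\cP$ of $N$ peaks of his level-$d$ block in $M_{j+1}$. This is $V_{\ell,d}$ with peaks added to the last term.

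\begin{lemma}\label{lem:peak}
Suppose that $\Delta(\ell,d)\ge\delta\ge L^{-2}$ and $d+\Lambda^5\le3\Lambda^6$. Then some level $d'$ with $d<d'\le d+\Lambda^5$ satisfies
$$H(V^+_{\ell,d'})\ge H(V_{\ell,d'})+\theta_{j+1}\gamma\delta/80.$$
\end{lemma}

\begin{proof}
Write $\theta=\theta_{j+1}$. Let $d'$ be a level in this interval with $\Delta:=\Delta(\ell,d'-1)\ge\delta$. We apply Lemma~\ref{lem:hide}. In each column, independently, partition every level-$d'$ block of $M_{j+1}$ uniformly into $r$ equal parts, one for each subgroup of level $d'-1$. The part of a bidder's subgroup is his peak in that column. His list $\cP$ consists of his $K$ column peaks and $N-K$ further independent peaks. His valuation is $V_\ell+\theta A_\ell F^{\cP}$, which is submodular by Lemma~\ref{lem:stack}, except with negligible probability. For a disjoint selection, this profile is distributed as $V^+_{\ell,d'}$.

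For a pinned selection, let $P$ be the bidder's peak in the common column, and let $T$ be optimal for $V_\ell+\theta A_\ell f(t_P)$. This profile is a relabeling of $V_{\ell,d'-1}$, so $T$ achieves $H(V_\ell)+\theta\Delta$. As $\Av[V_\ell(T)]\le H(V_\ell)$, we have $\Av[A_\ell f(t_P)]\ge\Delta$. Hence $\Av[A_\ell\sqrt{t_P}]\ge\Delta/14$. By Lemma~\ref{lem:F}(b) and \eqref{eq:mass}, replacing $f(t_P)$ by $F^{\cP}$ raises the value of $T$ by at least
$$\frac{\theta\gamma}2\Big(\frac\Delta{14}-\frac2{L^3}\Big)\ge\frac{\theta\gamma\Delta}{30}.$$
The error $O(\eps)$ in Lemma~\ref{lem:hide} is $o(\theta\gamma\Delta)$. We conclude that
$$H(V^+_{\ell,d'})\ge H(V_\ell)+(1+\gamma/40)\,\theta\Delta.$$

If $d'$ does not satisfy the lemma, it follows that $\Delta(\ell,d')\ge(1+\gamma/80)\Delta(\ell,d'-1)$. If no level satisfies it, induction gives
$$\Delta(\ell,d+\Lambda^5)\ge(1+\gamma/80)^{\Lambda^5}L^{-2}=e^{\Omega(\Lambda^2)}L^{-2}>14,$$
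which is impossible.
\end{proof}

Peaks in successive pools are valuable only in different outcomes. Merging those pools therefore serves a bidder more often, although with less mass each time. Since $f$ behaves like a square root, this is a net improvement.

\begin{lemma}\label{lem:double}
Let $0\le\nu\le3\Lambda$. Every tower $\ell$ of height at most $D-1-\nu(J+1)$ satisfies
$$\Delta(\ell,\nu\Lambda^5)\ge2^\nu L^{-2}.$$
\end{lemma}

\begin{proof}
The case $\nu=0$ is Lemma~\ref{lem:start}. Assume the statement for some $\nu<3\Lambda$, and put $\delta=2^\nu L^{-2}$ and $d^*=(\nu+1)\Lambda^5$. Let $\ell$ have height $j\le D-1-(\nu+1)(J+1)$.

Extend $\ell$ by skipping the pool $M_{j+1}$. Then extend it $J$ more times, each time by a level $d'\le d^*$ supplied by Lemma~\ref{lem:peak}. The induction hypothesis applies to every intermediate tower. Call the result $\ell'$, and let $T$ be optimal for $V_{\ell'}$.

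Let $M_a$ be one of the $J$ new unskipped pools, and let $t_a$ be the bidder's mass in his level-$\ell'_a$ block of that pool. Let $V^+$ be the part of $V_{\ell'}$ up to and including the term $\theta_aA_{<a}F_a$. Let $V^-$ be the same expression with $f(t_a)$ in place of $F_a$. Since $0\le V_{\ell'}-V^+\le3\zeta\theta_a$,
$$\Av[V^+(T)]\ge H(V^+)-3\zeta\theta_a\ge H(V^-)+\theta_a\gamma\delta/100\ge\Av[V^-(T)]+\theta_a\gamma\delta/100.$$
Lemma~\ref{lem:F}(c) now gives
$$\Av\big[A_{<a}\,\one[A_a=0]\,\sqrt{t_a}\,\big]\ge\delta/500.$$
For a given bundle, $A_{<a}\one[A_a=0]$ is nonzero for at most one new index $a$, and it is at most $A_\ell$. Summing over the $J$ new indices, we obtain
\begin{equation}\label{eq:merge}
\Av\Big[A_\ell\sqrt{\textstyle\sum_at_a}\,\Big]\ge J\delta/500.
\end{equation}

Split each bidder's cell in $M_{j+1}$ into $J$ equal parts, one for each new pool. Exchange each part with a uniformly random subset of the same size from his cell in that pool. Let $T'$ be the image of $T$ under this permutation; its distribution remains in $\cR$. Let $t^*$ be the mass of $T'$ in the bidder's level-$d^*$ block of $M_{j+1}$. Blocks are nested, so \eqref{eq:conc}, applied in each cell, gives
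$$t^*\ge\frac1J\sum_at_a-nJ\eps^{10},$$
except with negligible probability. The permutation affects neither $V_\ell$ nor $A_\ell$. By Lemma~\ref{lem:F}(a), \eqref{eq:mass} and \eqref{eq:merge},
$$\Av[A_\ell f(t^*)]\ge\frac13\Big(\frac{\sqrt J\,\delta}{500}-\frac3{L^3}\Big)\ge3\delta.$$

Because $M_{j+1}$ was skipped, $0\le V_{\ell'}-V_\ell\le3\zeta\theta_{j+1}$. Hence $\Av[V_\ell(T')]\ge H(V_\ell)-3\zeta\theta_{j+1}$. The allocation $T'$ therefore shows that $\Delta(\ell,d^*)\ge3\delta-3\zeta\ge2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:double} to the empty tower with $\nu=3\Lambda$. It gives a gain of at least $2^{3\Lambda}L^{-2}=L$, whereas every gain is at most $14$. So the ratio of the rule exceeds $L/10=\Omega(\log(1/\eps)/\log\log(1/\eps))$. The number of bidders used is $2^{O(\Lambda^7)}=\exp(O((\log\log(1/\eps))^7))$.
\end{proof}

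\end{document}
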